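\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eE}{\mathbb E}
\newcommand{\KL}{\mathsf{KL}}
\newcommand{\Cc}{\mathcal C_{\mathrm c}}
\newcommand{\Cnc}{\mathcal C_{\mathrm{nc}}}
\newcommand{\cJ}{\mathcal J}

\begin{document}

\title{A Cube-Root Law for the Cost of Causality in Joint State Estimation
and Communication over a Gaussian Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian multiple access channel (MAC) with $N$ senders and an additive
i.i.d.\ Gaussian state is considered. After observing a block of outputs, the
receiver decodes a message from each sender and estimates the state within mean
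squared error $D$. Ramachandran, Pillai and Prabhakaran found the optimal
trade-off when all senders know the state non-causally. We ask how much of it
survives when they learn the state causally. For equal sender powers, we show
that the largest loss of sum rate at a given distortion, over all powers, state
variances, noise variances and distortions, is
$(1+o(1))(\kappa^2/(24N))^{1/3}$ nats as $N\to\infty$. The same total loss
suffices for every point of the non-causal region. The constant
$\kappa\in(0.44,1)$ measures how well Gaussian mixtures approximate a long
uniform density. We then fix the state variance $Q$ and arbitrary powers
$P_1,\dots,P_N$, with $N\ge1$. If $D\to0$ and the noise variance is $o(D)$, the
loss of sum rate is $(1+o(1))(9\kappa^2D/(32\sum_j\sqrt{QP_j}))^{1/3}$. Thus
the $0.254$-bit shaping loss of scalar precoding is avoidable in both regimes,
and a new outer bound determines exactly how fast the loss can vanish.
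\end{abstract}

\section{Introduction}\label{sec:intro}
Sensors that watch the same phenomenon often have data of their own to report.
If the phenomenon also reaches the base station as interference, we obtain a
MAC whose state is both a disturbance and a quantity to be estimated. For one
sender, Sutivong \emph{et al.}~\cite{scck} showed that it is optimal to divide
the power between a scaled copy of the state and a dirty paper
code~\cite{costa}. Ramachandran, Pillai and Prabhakaran~\cite{rpp} found the
whole trade-off region for $N$ senders, whose scaled copies add coherently.
Dirty paper coding uses the future of the state sequence, which a sensor
observing a physical process does not have. This paper studies how far the
result of~\cite{rpp} can be strengthened by dropping that assumption.

Causal state knowledge was introduced by Shannon~\cite{shannon}. Its Gaussian
version is the \emph{dirty tape} channel. Erez, Shamai and Zamir~\cite{esz}
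showed that scalar lattice precoding comes within $\frac12\log_2(\pi e/6)
\approx0.254$ bit of the interference-free capacity, and that one sender cannot
avoid this shaping loss under strong interference at high signal-to-noise ratio
(SNR). Choudhuri, Kim and Mitra~\cite{ckm} added state estimation and gave a
single-letter formula for discrete point-to-point channels. For the Gaussian
channel they solved the strictly causal case, where coherent amplification of
the state is impossible. In the causal case they found the least distortion,
but left the trade-off unevaluated. For the MAC, Lapidoth and
Steinberg~\cite{ls} showed that the senders can gain by jointly describing past
states. Recently, Lapidoth and Ni~\cite{ln} found the causal capacity region of
a discrete MAC whose state must be recovered nearly losslessly. They also
survey the known inner bounds for lossy recovery. We know of no earlier result
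that determines even the order of the gap between the causal and non-causal
Gaussian trade-offs in the two regimes below.

The contributions of this paper are the following.
\begin{itemize}
\item For $N$ senders of equal power, we show that causal encoders reach every
point of the region in~\cite{rpp}, at the same distortion, with a total rate
loss $O(N^{-1/3})$. This is uniform in the channel parameters. A matching lower
bound, for strong states, gives the worst-case loss with its leading constant.
\item For any fixed network, including a single sender, we show that the loss
of sum rate has order $D^{1/3}$ when the distortion $D$ and the noise variance
tend to zero and the non-causal sum rate tends to a positive or infinite limit.
We find the leading constant when the limit is infinite.
\end{itemize}

The exponent has a simple explanation. To protect the data, causal senders
round the amplified state to a grid of step $\Delta$. This costs power of order
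$\Delta^2$. It also tells the receiver on which side of each cell boundary the
state lies. Such sharp information is inefficient for mean squared estimation,
and wastes a rate of order $1/\Delta$. Balancing the two costs gives a cube
root.

The inner bound combines known tools: dithered quantization~\cite{zf}, lattice
precoding on behalf of other users~\cite{esz,pzek}, and block Markov
description of the state~\cite{ckm,ls,ln}. The main work is the outer bound,
which shows that every causal code pays for cell boundaries, and the proof that
the same constant governs both bounds.

\textit{Notation:} Logarithms are natural and rates are in nats. We write
$\varphi_v$ for the $\mathcal N(0,v)$ density, $\varphi=\varphi_1$, and $\Phi$
for its distribution function. Relative entropy is $\KL(\cdot\|\cdot)$, binary
entropy is $h_b$, and $\mathsf U_L$ is the uniform law on $[0,L]$. For
$\cJ\subseteq[1:N]$, let $p_\cJ=\sum_{j\in\cJ}p_j$ and
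$R_\cJ=\sum_{j\in\cJ}R_j$. The full sums are $p$ and $R$.

Section~\ref{sec:sys} gives the model and the results.
Sections~\ref{sec:achieve} and~\ref{sec:conv} prove the inner and outer bounds.
They are compared for many senders in Section~\ref{sec:many} and at high
resolution in Section~\ref{sec:highres}. Section~\ref{sec:concl} concludes.

\section{System Model and Results}\label{sec:sys}
At time $i$ the receiver observes
\begin{equation}
Y_i=S_i+\sum_{j=1}^N X_{ji}+Z_i .
\end{equation}
The sequences $S_i\sim\mathcal N(0,Q)$ and $Z_i\sim\mathcal N(0,\sigma^2)$ are
i.i.d. Sender $j$ has a message $W_j$, uniform on $[1:\lceil e^{nR_j}\rceil]$,
and obeys $\eE\|X_j^n\|^2\le nP_j$. The messages, the state and the noise are
mutually independent, and $Q,\sigma^2,P_j>0$.

\begin{defn}
A code is \emph{non-causal} if $X_{ji}$ is a function of $(W_j,S^n)$, and
\emph{causal} if it is a function of $(W_j,S^i)$. In both cases the receiver
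computes message estimates and $\hat S^n$ from $Y^n$. A tuple
$(R_1,\dots,R_N,D)$ with $D\le Q$ is achievable if, for every $\epsilon>0$ and
all large $n$, some code has error probability at most $\epsilon$ and
$\frac1n\eE\|S^n-\hat S^n\|^2\le D+\epsilon$. The closures of the two sets of
achievable tuples are $\Cnc$ and $\Cc$.
\end{defn}

Both regions are convex by time sharing. Our benchmark is the $N$-sender
theorem of~\cite{rpp}, with the state present in the channel.

\begin{theorem}[\cite{rpp}]\label{thm:rpp}
The region $\Cnc$ is the convex closure of the tuples that satisfy, for some
$p_j\in[0,P_j]$,
\begin{gather}
R_\cJ\le\frac12\log\Bigl(1+\frac{p_\cJ}{\sigma^2}\Bigr)
\quad\text{for all }\cJ\subseteq[1:N],\label{eq:poly}\\
D\ge\frac{Q(\sigma^2+p)}
{\sigma^2+p+\bigl(\sqrt Q+\sum_j\sqrt{P_j-p_j}\bigr)^2}.\label{eq:dist}
\end{gather}
\end{theorem}

Put $A=\sum_j\sqrt{P_j}$ and $\Pi=(\sqrt Q+A)^2$. Uncoded transmission is
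causal and attains the least distortion $D_{\min}=Q\sigma^2/(\sigma^2+\Pi)$.
For $D_{\min}\le D\le Q$, let $C_{\mathrm{nc}}(D)$ and $C_{\mathrm c}(D)$ be the
largest sum rates at distortion $D$ in the two regions. The \emph{cost of
causality} is
\[
\Lambda(D)=C_{\mathrm{nc}}(D)-C_{\mathrm c}(D).
\]

Our constant comes from two functions of a length $L>0$:
\begin{align}
F(L)&=\inf_\mu\ \KL(\mathsf U_L\,\|\,\mu*\varphi),\\
G(L)&=\inf\{I(E;T-E):\ T\sim\mathsf U_L,\ E\sim\mathcal N(0,1)\}.
\end{align}
The first infimum is over probability measures on $\mathbb R$, and the second
is over couplings. The function $F$ is the Lagrangian form of the gap between
the quadratic rate--distortion function of a uniform source and its Shannon
lower bound; see~\cite{rose} for this formulation.

\begin{lemma}\label{lem:kappa}
There is a constant $\kappa\in(0.44,1)$ such that
\[
\lim_{L\to\infty}LF(L)=\lim_{L\to\infty}LG(L)=\kappa .
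\]
For each $\kappa'\in(0,\kappa)$ there is $L_1=L_1(\kappa')>0$ with
$F(L)\ge\kappa'/(L+L_1)$ for all $L>0$.
\end{lemma}
\begin{IEEEproof}
See the Appendix.
\end{IEEEproof}

The first result concerns large networks.

\begin{theorem}\label{thm:many}
Let $P_j=P/N$ for all $j$, and put
\[
\varepsilon_N=\Bigl(\frac{\kappa^2}{24N}\Bigr)^{1/3}.
\]
\begin{enumerate}
\item[(a)] For every $\eta>0$ there is $N_0$, depending only on $\eta$, such
that the following holds for $N\ge N_0$ and all $P,Q,\sigma^2$. For every
$(R_1,\dots,R_N,D)\in\Cnc$ there is $(R'_1,\dots,R'_N,D)\in\Cc$ with
$R'_j\le R_j$ and
\[
\sum_j(R_j-R'_j)\le(1+\eta)\varepsilon_N .
\]
\item[(b)] Fix $P$ and $\sigma^2$, and let $Q=Q_N$ satisfy
$Q_N/N^{4/3}\to\infty$. At $D_N=Q(\sigma^2+P)/(Q+\sigma^2+P)$,
\[
\liminf_{N\to\infty}\frac{\Lambda(D_N)}{\varepsilon_N}
\ge1-\Bigl(1+\frac P{\sigma^2}\Bigr)^{-1/3}.
\]
\end{enumerate}
Consequently, $\sup_{P,Q,\sigma^2,D}\Lambda(D)=(1+o(1))\varepsilon_N$ as
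$N\to\infty$.
\end{theorem}
\begin{IEEEproof}
Parts (a) and (b) are proved in Section~\ref{sec:many}. The last statement
follows because $P/\sigma^2$ in (b) can be arbitrarily large.
\end{IEEEproof}

The second result concerns a fixed network with arbitrary powers.

\begin{theorem}\label{thm:highres}
Fix $N\ge1$, $P_1,\dots,P_N$ and $Q$. Let $D\to0$ and $\sigma^2\to0$ so that
$\rho:=\Pi D/(Q\sigma^2)\to\rho_\infty\in(1,\infty]$, and put
\[
\lambda(D)=\Bigl(\frac{9\kappa^2D}{32A\sqrt Q}\Bigr)^{1/3}.
\]
Then $C_{\mathrm{nc}}(D)=\frac12\log\rho+O(D)$, and
\[
1-\rho_\infty^{-1/3}\le\liminf\frac{\Lambda(D)}{\lambda(D)}
\le\limsup\frac{\Lambda(D)}{\lambda(D)}\le1 .
\]
In particular, if $\sigma^2=o(D)$, then
\begin{equation}\label{eq:expansion}
C_{\mathrm c}(D)=\frac12\log\frac{\Pi D}{Q\sigma^2}-(1+o(1))\lambda(D).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Section~\ref{sec:highres}.
\end{IEEEproof}

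\begin{remark}
For $N=1$, \eqref{eq:expansion} is a two-term expansion of the Gaussian causal
capacity--distortion function considered in~\cite[Sec.~IV-A]{ckm}. At a fixed
SNR in Theorem~\ref{thm:many}(b), and for finite $\rho_\infty$ in
Theorem~\ref{thm:highres}, our bounds determine the order of the loss but not
its leading constant.
\end{remark}

\section{Achievability with Causal Encoders}\label{sec:achieve}
The senders use their coherent power to amplify the state and to round the
result to a shifted grid. The shift carries a description of the previous state
block. The messages are sent with ordinary Gaussian codebooks.

\begin{lemma}\label{lem:inner}
Let $p_j\in[0,P_j]$, $a\ge0$, $\Delta>0$ and $v>0$ satisfy
\begin{equation}\label{eq:budget}
a^2+\frac{\Delta^2}{12}\le\Bigl(\sum_j\sqrt{P_j-p_j}\Bigr)^2 .
\end{equation}
Put $g=1+a/\sqrt Q$ and $Y=gS+T+\tilde X+Z$, where the four variables are
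independent, $T$ is uniform on $[-\Delta/2,\Delta/2]$, and
$\tilde X\sim\mathcal N(0,p)$. Suppose that nonnegative rates satisfy
\eqref{eq:poly} and
\begin{equation}\label{eq:innersum}
R<h(Y)-h(Z)-\frac12\log\Bigl(1+\frac{g^2Q}{v}\Bigr)
-G\Bigl(\frac\Delta{\sqrt v}\Bigr).
\end{equation}
Then $\bigl(R_1,\dots,R_N,\,Qv/(v+g^2Q)\bigr)\in\Cc$.
\end{lemma}

\begin{IEEEproof}
\emph{Single-letter variables.} Let $U$ be uniform on $[0,\Delta)$ and let
$\tilde X_j\sim\mathcal N(0,p_j)$, all independent of each other and of
$(S,Z)$. Let $K$ be the integer nearest to $(gS-U)/\Delta$, and put
\[
M=U+\Delta K,\qquad T=M-gS .
\]
Then $T$ is uniform on $[-\Delta/2,\Delta/2]$ and independent of $S$. Also
$H(K)<\infty$, and $M$ determines $(U,K)$. Sender $j$ transmits
\begin{equation}\label{eq:input}
X_j=\tilde X_j+\frac{\sqrt{P_j-p_j}}{\sum_k\sqrt{P_k-p_k}}
\Bigl(\frac{aS}{\sqrt Q}+T\Bigr).
\end{equation}
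By \eqref{eq:budget}, $\eE X_j^2\le P_j$. The output is
$Y=M+\sum_j\tilde X_j+Z$, which has the law in the statement.

Choose a coupling of $T$ with $E\sim\mathcal N(0,v)$ for which
\eqref{eq:innersum} still holds with $I(E;T-E)$ in place of
$G(\Delta/\sqrt v)$. Generate $E$ from $T$ using fresh randomness, and put
$V=gS+E$. The pair $(T,E)$ is independent of $S$, so the linear estimate of $S$
from $V$ has mean squared error $Qv/(v+g^2Q)$. Since $M-V=T-E$,
\begin{align}
H(K|U)+I(S;V|M)&=I(S;M,V)=h(V|T-E)-h(E|T-E)\notag\\
&\le\frac12\log\Bigl(1+\frac{g^2Q}v\Bigr)+I(E;T-E).\label{eq:descr}
\end{align}

\emph{Encoding.} We use many blocks of length $n$, with independent random
codebooks. At the end of a block, every sender knows $S^n$, $U^n$ and $K^n$.
They all compute the same index $m$, which has two parts. The first is a random
bin index of $K^n$, of rate $R_K>H(K|Y)$. The second describes $S^n$ given the
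side information $M^n$, at a rate $R_V>I(S;V|M)$. By the conditional
rate--distortion theorem~\cite{wyner}, this part and $M^n$ suffice for the
required distortion.

In the next block the senders use i.i.d.\ codewords $U^n(m)$ and
$\tilde X_j^n(m,w_j)$, where $w_j$ is the new message of sender $j$. They apply
\eqref{eq:input} symbol by symbol, which is causal. The first block uses a
fixed $m$. The indices are independent of the current codebook and state.
Hence, averaged over codebooks, the transmitted variables in each block are
i.i.d.\ with the law above.

\emph{Decoding.} One sender conveys the last index $m$ in a bounded number of
extra blocks, treating the state as noise. The receiver then works backwards.
Given the index computed at the end of a block, it recovers $K^n$ from $Y^n$
and the bin index. It now has the output $(Y^n,K^n)$ of a memoryless MAC with a
common message and superposed private messages. Joint
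decoding~\cite{sw,elgamal} achieves all rates with
\begin{align*}
R_\cJ&\le I(\tilde X_\cJ;Y,K|U,\tilde X_{\cJ^c})
=\frac12\log\Bigl(1+\frac{p_\cJ}{\sigma^2}\Bigr),\\
R+R_K+R_V&<I(U,\tilde X_1,\dots,\tilde X_N;Y,K)\\
&=I(U;K)+h(Y|K)-h(Z)\\
&=h(Y)-h(Z)+H(K|Y)-H(K|U).
\end{align*}
Here $\tilde X_\cJ=(\tilde X_j)_{j\in\cJ}$, and equality in the first line is
obtained by closure. By \eqref{eq:innersum} and \eqref{eq:descr}, suitable
$R_K$ and $R_V$ exist. The receiver thus learns the messages, the preceding
index, and $M^n$. It reconstructs the state and moves to the preceding block.

\emph{Constraints.} Fix $\eta>0$ and the number of blocks. With probability
tending to one, all decoding steps succeed, and each empirical power and
distortion in the regular blocks exceeds its target by at most $\eta$. Fix
codebooks with this property. A sender about to exceed energy $n(P_j+\eta)$ in
a block stays silent for the rest of it. A block estimate of squared norm
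above $nQ$ is projected onto the ball of radius $\sqrt{nQ}$. The failure event
then contributes $o(1)$ to the expected distortion. A small fraction of silent
blocks restores the power constraints. The effect of the extra and silent
blocks vanishes as the number of blocks grows and $\eta\to0$.
\end{IEEEproof}

\section{Outer Bound for Causal Encoders}\label{sec:conv}
We begin with the cost of a cell. Among uniform sources on sets of a given
measure, the one on an interval is the easiest to describe.

\begin{lemma}\label{lem:cell}
Let $S$ be uniform on a Borel set $\mathcal A\subset\mathbb R$ of measure
$m\in(0,\infty)$. For every real random variable $\hat S$ and every $D>0$,
\[
h(S|\hat S)\le\frac12\log(2\pi D)+\frac{\eE(S-\hat S)^2}{2D}
-F\Bigl(\frac m{\sqrt D}\Bigr).
\]
\end{lemma}
\begin{IEEEproof}
The map $f(s)=|\mathcal A\cap(-\infty,s]|$ is $1$-Lipschitz, and $T=f(S)$ has
law $\mathsf U_m$. Let $\hat T=f(\hat S)$ have law $\mu$. Compare the law of
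$(\hat T,T)$ with $\mu(d\hat t)\varphi_D(t-\hat t)\,dt$. Passing to the second
marginals and rescaling gives
\[
I(T;\hat T)-\log m+\frac12\log(2\pi D)+\frac{\eE(T-\hat T)^2}{2D}
\ge\KL(\mathsf U_m\|\mu*\varphi_D)\ge F\Bigl(\frac m{\sqrt D}\Bigr).
\]
Now use $|T-\hat T|\le|S-\hat S|$ and
$I(T;\hat T)\le I(S;\hat S)=\log m-h(S|\hat S)$.
\end{IEEEproof}

A general causal code has no visible cells. The next lemma creates them by
giving the receiver two pieces of side information of small rate. One replaces
the Gaussian noise by uniform noise. The other replaces the Gaussian prior by a
uniform prior.

\begin{lemma}\label{lem:key}
Let $U$, $S\sim\mathcal N(0,Q)$ and $Z\sim\mathcal N(0,\sigma^2)$ be
independent, and let $Y=c(U,S)+Z$ for a measurable function $c$. Let $\hat S$
be any random variable with $\eE(S-\hat S)^2\le D\le Q/4$. For $g\in\mathbb R$,
suppose that $B=\eE(c(U,S)-gS)^2$ is finite, and put $\delta=\sqrt{D/Q}$. Then,
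for all $\theta>0$ and $\kappa'\in(0,\kappa)$,
\begin{equation}\label{eq:key}
I(S;Y,\hat S|U)\ge\frac12\log\frac QD+\omega-\delta-h_b(\delta),
\end{equation}
where, with $L_1=L_1(\kappa')$ from Lemma~\ref{lem:kappa},
\begin{equation}\label{eq:omega}
\omega=\frac{\kappa'|g|\sqrt D}{\sqrt{12B+\theta^2}+L_1|g|\sqrt D}
-G\Bigl(\frac\theta\sigma\Bigr).
\end{equation}
\end{lemma}

\begin{IEEEproof}
We may assume that the left side of \eqref{eq:key} is finite.

\emph{Step 1: uniform noise.} Fix $\eta>0$. Couple $Z$ with $T$, uniform on
$[-\theta/2,\theta/2]$, so that $I(Z;T-Z)\le G(\theta/\sigma)+\eta$. Generate
$T$ from $Z$ using fresh randomness. Then $T$ is independent of $(U,S)$, and
$(U,S,Y,\hat S)\to Z\to T-Z$ is a Markov chain. Therefore
\[
I(S;T-Z|U,Y,\hat S)\le I(Z;T-Z).
\]
The variable $\tilde Y=c(U,S)+T$ is a function of $(Y,T-Z)$, so
\begin{equation}\label{eq:step1}
h(S|U,Y,\hat S)\le h(S|U,\tilde Y,\hat S)+G(\theta/\sigma)+\eta .
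\end{equation}

\emph{Step 2: uniform prior.} Let $\xi$ be a unit-mean exponential variable,
independent of everything so far. Put
\[
\Psi=\frac{S^2}{2Q}+\xi,\qquad
\bar S=\eE[S|\hat S],\qquad
\zeta=\frac{S^2-\bar S^2}{2Q}.
\]
Since $\eE(S-\bar S)^2\le D$ and $\eE(S+\bar S)^2\le4Q$, we have
$\eE|\zeta|\le\delta$. The density of $\xi$ is at most one, so
$\mathbb P(\xi+\zeta<0)\le\delta\le\frac12$. Bound $h(\xi+\zeta)$ by the
cross-entropy with the density equal to $(1-\delta)e^{-x}$ for $x\ge0$ and
$\delta e^{x}$ for $x<0$. This gives $h(\xi+\zeta)\le1+\delta+h_b(\delta)$.
Since $\Psi-\bar S^2/(2Q)=\xi+\zeta$ and $h(\xi)=1$,
\begin{equation}\label{eq:step2}
I(S;\Psi|U,\tilde Y,\hat S)\le h(\xi+\zeta)-h(\xi)\le\delta+h_b(\delta).
\end{equation}

\emph{Step 3: the cells.} Given $U=u$, the joint density of
$(S,\tilde Y,\Psi)$ is
\[
\frac{e^{-\psi}}{\theta\sqrt{2\pi Q}}\,
\mathbf 1\{|c(u,s)-y|\le\theta/2\}\,\mathbf 1\{s^2\le2Q\psi\}.
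\]
Hence, given $\Omega=(U,\tilde Y,\Psi)$, the state is uniform on a set whose
measure $m(\Omega)$ is almost surely positive and finite. Apply
Lemma~\ref{lem:cell} conditionally on $\Omega$, then Lemma~\ref{lem:kappa} and
Jensen's inequality:
\begin{equation}\label{eq:step3}
h(S|\Omega,\hat S)\le\frac12\log(2\pi eD)
-\frac{\kappa'}{\eE m(\Omega)/\sqrt D+L_1}.
\end{equation}
A density bounded by $1/m$ has variance at least $m^2/12$. As $\tilde Y$ is
part of $\Omega$,
\[
g^2\,\eE m(\Omega)^2\le12\,\eE(gS-\tilde Y)^2=12B+\theta^2 .
\]
Thus $|g|\,\eE m(\Omega)\le\sqrt{12B+\theta^2}$. Combine this with
\eqref{eq:step1}--\eqref{eq:step3} and $h(S|U)=\frac12\log(2\pi eQ)$, and let
$\eta\to0$.
\end{IEEEproof}

We now apply this to a code.

\begin{lemma}\label{lem:outer}
Let $(R_1,\dots,R_N,D)\in\Cc$ with $D<Q/4$. There are $p_j\in[0,P_j]$,
$a\in\mathbb R$ and $B\ge0$ such that, with $g=1+a/\sqrt Q$ and
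$\delta=\sqrt{D/Q}$,
\begin{align}
R&\le\frac12\log\Bigl(1+\frac p{\sigma^2}\Bigr),\label{eq:o1}\\
a^2+B&\le p+\Bigl(\sum_j\sqrt{P_j-p_j}\Bigr)^2\le A^2,\label{eq:o2}\\
R&\le\frac12\log\frac{(g^2Q+B+\sigma^2)D}{Q\sigma^2}
-\omega+\delta+h_b(\delta).\label{eq:o3}
\end{align}
The last bound holds for all $\theta>0$ and $\kappa'\in(0,\kappa)$ in
\eqref{eq:omega}.
\end{lemma}

\begin{IEEEproof}
Consider a causal code with small error probability. Write
$W=(W_1,\dots,W_N)$ and
\[
p_j=\frac1n\eE\bigl\|X_j^n-\eE[X_j^n|S^n]\bigr\|^2 .
\]
As in~\cite{rpp}, we use the fact that the inputs are independent given $S^n$.
Fano's inequality and the Gaussian entropy bound give
\[
nR\le I(W;Y^n|S^n)+o(n)\le\frac n2\log\Bigl(1+\frac p{\sigma^2}\Bigr)+o(n).
\]

Let $\tau$ be an independent uniform time index. Write $S,Y,Z,\hat S$ for the
symbols at time $\tau$, and put
\[
X=\sum_jX_{j\tau},\qquad U=(\tau,W,S^{\tau-1}),\qquad
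a=\frac{\eE[XS]}{\sqrt Q},\qquad B=\eE X^2-a^2 .
\]
Conditional independence and Minkowski's inequality give
\[
\eE X^2=p+\frac1n\eE\Bigl\|\sum_j\eE[X_j^n|S^n]\Bigr\|^2
\le p+\Bigl(\sum_j\sqrt{P_j-p_j}\Bigr)^2 .
\]
Expanding the square shows that this is at most $A^2$. We also have
$\eE(S+X-gS)^2=B$ and $\eE Y^2=g^2Q+B+\sigma^2$. By Fano's inequality again,
\begin{align*}
nR-o(n)&\le I(W,S^n;Y^n)-I(S^n;Y^n|W)\\
&=h(Y^n)-h(Z^n)-\sum_{i=1}^n I(S_i;Y^n|W,S^{i-1})\\
&\le\frac n2\log\frac{g^2Q+B+\sigma^2}{\sigma^2}-nI(S;Y,\hat S|U).
\end{align*}
The variables $U,S,Z$ are independent. By causality, $S+X$ is a function of
$(U,S)$; this is the only use of causality. Thus Lemma~\ref{lem:key} applies.
The parameters $(p_1,\dots,p_N,a,B)$ lie in a compact set. Pass to a convergent
subsequence of codes approaching the given tuple. For fixed $\theta$ and
$\kappa'$, all the bounds are continuous in these parameters and in $D$.
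\end{IEEEproof}

Both applications use the same choice of $\theta$.

\begin{corol}\label{cor:outer}
Consider a sequence of channels and tuples as in Lemma~\ref{lem:outer}, with
$g\ne0$. Let $\bar B\ge B$ satisfy $\bar B/(g^2D)\to\infty$. Suppose that
$\limsup\sigma^2/(g^2D)\le r^3$ for a fixed $r\in(0,1)$. Then \eqref{eq:o3}
holds with $\omega$ replaced by
\[
(\kappa+o(1))(1-r)^{3/2}\sqrt{\frac{g^2D}{12\bar B}} .
\]
\end{corol}
\begin{IEEEproof}
Let $x=\sqrt{g^2D/(12\bar B)}\to0$ and take $\theta^2=12\bar Br/(1-r)$. Then
\[
\frac{|g|\sqrt D}{\sqrt{12B+\theta^2}}\ge x\sqrt{1-r},\qquad
\frac\sigma\theta\le(1+o(1))\,rx\sqrt{1-r}.
\]
By Lemma~\ref{lem:kappa}, $\omega\ge(\kappa'-\kappa r+o(1))x\sqrt{1-r}$. This
holds for every $\kappa'<\kappa$.
\end{IEEEproof}

\section{Comparison of Inner and Outer Bounds for Many Senders}\label{sec:many}
We prove Theorem~\ref{thm:many}. The reason $N$ appears is that power taken
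from the messages returns at least $N$-fold when it is used coherently.

\subsection{Achievable Scheme}
Let $\varepsilon=(1+\eta)\varepsilon_N$ and
$L=\sqrt{12N(1-e^{-2\varepsilon})}$. By Lemma~\ref{lem:kappa},
\[
G(L)=\frac{\kappa+o(1)}{\sqrt{24N\varepsilon}}
=(1+o(1))\frac{\varepsilon_N}{\sqrt{1+\eta}} .
\]
So there is $N_0\ge2$, depending only on $\eta$, with $G(L)<\varepsilon$ for
$N\ge N_0$.

The set of tuples that admit an $R'$ as in part (a) is closed and convex. It
therefore suffices to treat a tuple satisfying
\eqref{eq:poly}--\eqref{eq:dist}. Put
\[
v=\sigma^2+p,\qquad a=\sum_j\sqrt{P/N-p_j},\qquad g=1+a/\sqrt Q .
\]
The right side of \eqref{eq:dist} is $Qv/(v+g^2Q)$. If
$\frac12\log(v/\sigma^2)\le\varepsilon$, take $R'=0$ and use uncoded
transmission. Otherwise, choose $t\in(0,1)$ with
$\sigma^2+tp=ve^{-2\varepsilon}$. We use message powers $tp_j$.

For $s\in[t,1)$ let $a_j(s)=\sqrt{P/N-sp_j}$. The numbers $p_j$ and $1/a_j(s)$
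are similarly ordered. By Chebyshev's sum inequality and Cauchy--Schwarz,
\[
-\frac d{ds}\Bigl(\sum_ja_j\Bigr)^2
=\Bigl(\sum_ja_j\Bigr)\sum_j\frac{p_j}{a_j}
\ge\frac pN\Bigl(\sum_ja_j\Bigr)\sum_j\frac1{a_j}\ge Np .
\]
Integrating over $[t,1]$ gives
\[
\Bigl(\sum_ja_j(t)\Bigr)^2\ge a^2+N(1-t)p=a^2+Nv(1-e^{-2\varepsilon}).
\]
Hence $\Delta=L\sqrt v$ satisfies \eqref{eq:budget} with the powers $tp_j$.
Since $12N\ge2\pi e$, the entropy power inequality gives
\[
\frac{e^{2h(Y)}}{2\pi e}\ge g^2Q+ve^{-2\varepsilon}+\frac{\Delta^2}{2\pi e}
\ge g^2Q+v .
\]
The right side of \eqref{eq:innersum} is therefore at least
\[
\frac12\log\frac v{\sigma^2}-G(L)>\frac12\log\Bigl(1+\frac{tp}{\sigma^2}\Bigr).
\]
By Lemma~\ref{lem:inner}, distortion $D$ is causally achievable with every
nonnegative rate vector $R'$ such that
\[
R'_\cJ\le f(\cJ):=\frac12\log\Bigl(1+\frac{tp_\cJ}{\sigma^2}\Bigr)
\quad\text{for all }\cJ .
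\]

The ratio $(\sigma^2+tx)/(\sigma^2+x)$ decreases in $x$, so
$R_\cJ\le f(\cJ)+\varepsilon$. Choose a coordinatewise maximal $R'$ in this
polytope subject to $R'_j\le R_j$. Each $j$ with $R'_j<R_j$ lies in a set
whose constraint is tight. Since $f$ is submodular, the union $\cJ^*$ of all
tight sets is tight. Hence
\[
\sum_j(R_j-R'_j)=R_{\cJ^*}-f(\cJ^*)\le\varepsilon ,
\]
which proves part (a).

\subsection{Converse Bound}
Put $v=\sigma^2+P$ and $r=(\sigma^2/v)^{1/3}$. By Theorem~\ref{thm:rpp},
$C_{\mathrm{nc}}(D_N)=\frac12\log(v/\sigma^2)$. Also $D_N\le v$ and $D_N\to v$.
Suppose that $\Lambda(D_N)\le c\,\varepsilon_N$ along a subsequence, for some
$c>0$. We must show that $c\ge1-r$.

Apply Lemma~\ref{lem:outer} to a tuple of sum rate $C_{\mathrm c}(D_N)$. By
\eqref{eq:o1},
\[
P-p\le v(1-e^{-2c\varepsilon_N})\le2cv\varepsilon_N .
\]
By \eqref{eq:o2} and Cauchy--Schwarz,
\[
a^2+B\le P+N(P-p)\le\bar B:=P+2cvN\varepsilon_N=\Theta(N^{2/3}).
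\]
Since $Q/N^{4/3}\to\infty$, each of $g-1$, $(B+\sigma^2)/Q$ and
$\delta+h_b(\delta)$ is $o(\varepsilon_N)$. In particular, the logarithmic term
in \eqref{eq:o3} is at most $C_{\mathrm{nc}}(D_N)+o(\varepsilon_N)$. Moreover,
$\sigma^2/(g^2D_N)\to r^3$. Corollary~\ref{cor:outer} now gives
\[
c\,\varepsilon_N\ge\Lambda(D_N)
\ge\frac{(\kappa+o(1))(1-r)^{3/2}}{\sqrt{24cN\varepsilon_N}}-o(\varepsilon_N)
=\Bigl(\frac{(1-r)^{3/2}}{\sqrt c}+o(1)\Bigr)\varepsilon_N .
\]
Thus $c\ge1-r$, which proves part (b).

\section{The High-Resolution Trade-off for a Fixed Network}\label{sec:highres}
We prove Theorem~\ref{thm:highres}. Throughout, $\sigma^2=O(D)$. Put
\[
k=\frac{\sqrt Q}{2A\Pi},\qquad w=\kappa\sqrt{\frac{\Pi D}{12Q}} .
\]
For $\gamma>0$, elementary calculus gives
\begin{equation}\label{eq:min}
\min_{b>0}\Bigl(kb^2+\frac{\gamma w}b\Bigr)
=3\Bigl(\frac{k\gamma^2w^2}4\Bigr)^{1/3}=\gamma^{2/3}\lambda(D).
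\end{equation}

We first evaluate the benchmark. In Theorem~\ref{thm:rpp} we have
$p+(\sqrt Q+\sum_j\sqrt{P_j-p_j})^2\le\Pi$. Hence
\[
R+\frac12\log\frac QD\le\frac12\log\Bigl(1+\frac\Pi{\sigma^2}\Bigr),
\]
and this convex constraint holds on all of $\Cnc$. Conversely, take $p_j=tP_j$
with $\sigma^2+p=(\Pi-c_0D)D/Q$, for a constant $c_0>0$. This is possible for
small $D$ because $\rho_\infty>1$. Since $t\le\Pi D/(Q\sum_jP_j)$, condition
\eqref{eq:dist} holds if $c_0$ is large enough. Thus
$C_{\mathrm{nc}}(D)=\frac12\log\rho+O(D)$.

\subsection{Achievable Scheme}
Let $b=(w/(2k))^{1/3}$, so that $b^2=\Theta(D^{1/3})$. In Lemma~\ref{lem:inner}
take $p_j=tP_j$ with $p=\Pi D/Q$, and
\[
\Delta=\sqrt{12}\,b,\qquad a^2=(1-t)A^2-b^2,\qquad v=g^2D .
\]
Then \eqref{eq:budget} holds and the distortion is at most $D$. As $t=O(D)$, we
have $g^2\to\Pi/Q$ and
\[
g^2Q+b^2=Q+2a\sqrt Q+(1-t)A^2=\Pi\bigl(1-2kb^2+o(b^2)\bigr).
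\]
For a fixed input law of unit variance, the mutual information of a Gaussian
channel is $\mathsf{snr}/2+o(\mathsf{snr})$ as
$\mathsf{snr}\to0$~\cite[Lemma~1]{gsv}. With input $T/b$ and noise $gS$, this
yields
\[
h(Y)\ge h(gS+T)=\frac12\log\bigl(2\pi e(g^2Q+b^2)\bigr)+o(b^2).
\]
Furthermore, $\frac12\log(1+g^2Q/v)=\frac12\log(Q/D)+O(D)$, and
Lemma~\ref{lem:kappa} gives $G(\Delta/\sqrt v)=(1+o(1))w/b$. So the right side
of \eqref{eq:innersum} is at least
\[
\frac12\log\rho-(1+o(1))\Bigl(kb^2+\frac wb\Bigr)
=\frac12\log\rho-(1+o(1))\lambda(D).
\]
The polytope \eqref{eq:poly} contains vectors of every sum rate between $0$ and
$\frac12\log(1+\rho)$. Hence $\Lambda(D)\le(1+o(1))\lambda(D)$.

\subsection{Converse Bound}
Apply Lemma~\ref{lem:outer} to a tuple of sum rate $C_{\mathrm c}(D)$. By
\eqref{eq:o2},
\[
g^2Q+B\le\Pi-2\sqrt Q(A-a),\qquad A-a\ge\frac B{2A}.
\]
The logarithmic term in \eqref{eq:o3} is therefore at most
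\begin{equation}\label{eq:logterm}
\frac12\log\rho-\frac{\sqrt Q}\Pi(A-a)+O(D)\le\frac12\log\rho-kB+O(D).
\end{equation}
Also $\delta+h_b(\delta)=o(D^{1/3})$. First let $\theta\to\infty$ in
\eqref{eq:o3}, so that $\omega\to0$. Comparing \eqref{eq:logterm} with the rate
just achieved shows that $a\to A$. Hence $g^2\to\Pi/Q$ and
$\sigma^2/(g^2D)\to1/\rho_\infty$.

Now take $\bar B=B+\sqrt D$ and any $r\in(0,1)$ with
$r^3\ge1/\rho_\infty$. Corollary~\ref{cor:outer}, \eqref{eq:logterm} and
\eqref{eq:min} give
\[
\Lambda(D)\ge k\bar B+(1+o(1))\frac{(1-r)^{3/2}w}{\sqrt{\bar B}}-o(D^{1/3})
\ge(1-r+o(1))\lambda(D).
\]
Letting $r\downarrow\rho_\infty^{-1/3}$ proves Theorem~\ref{thm:highres}.

\section{Conclusion}\label{sec:concl}
We studied the Gaussian MAC with state estimation when the senders learn the
state causally. For equal powers, the worst-case loss of sum rate relative to
the non-causal trade-off is asymptotic to $(\kappa^2/(24N))^{1/3}$. For a fixed
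network with $D\to0$ and $\sigma^2=o(D)$, the loss is asymptotic to
$\lambda(D)$. In both cases, rounding the amplified state to a uniform grid
attains the leading term of the loss.

The leading constants at fixed SNR and at bounded rate remain open, as does the
exact causal region. Our scheme also delays the estimate by many blocks, and it
would be useful to know the further cost of a causal estimator.

\appendices
\section{Proof of Lemma~\ref{lem:kappa}}
\subsection{Elementary Bounds}
For a coupling in the definition of $G(L)$, let $\mu$ be the law of
$\hat T=T-E$. Data processing under addition gives
$\KL(\mathsf U_L\|\mu*\varphi)\le I(E;\hat T)$. Thus $F\le G$.

Next let $E$ be independent of $T\sim\mathsf U_L$, with $\eE E^2\le1$, but not
necessarily Gaussian. The mean distance from $T-E$ to $[0,L]$ is at most
$1/(2L)$. Cross-entropy with the density
$e^{-2\operatorname{dist}(x,[0,L])}/(L+1)$ gives
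\begin{equation}\label{eq:indep}
I(E;T-E)=h(T-E)-\log L\le\log\Bigl(1+\frac1L\Bigr)+\frac1L\le\frac2L .
\end{equation}
Hence $\kappa:=\liminf_{L\to\infty}LF(L)$ is finite. To prove that both limits
exist and agree, it suffices to show that $\limsup LG(L)\le\kappa$.

\subsection{Existence and Equality of the Limits}
Fix $\eta\in(0,1)$. Choose a large $\ell$ and a probability measure $\mu$ such
that $u_0=\ell\,\mu*\varphi$ satisfies
\[
-\int_0^\ell\log u_0=\ell\,\KL(\mathsf U_\ell\|\mu*\varphi)\le\kappa+\eta .
\]
We may take $\mu$ to be supported on $[0,\ell]$, since projection onto this
interval cannot decrease $u_0$ there.

\emph{Lengthening the interval.} We cut $u_0$ smoothly in the middle and insert
a flat piece. Let $\chi(s)=\int_{-\infty}^{\ell/2}\varphi_\ell(s-y)\,dy$. For
$L>\ell$ put $d=L-\ell$ and
\begin{equation}\label{eq:glue}
u(s)=\chi(s)u_0(s)+[\chi(s-d)-\chi(s)]+[1-\chi(s-d)]u_0(s-d).
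\end{equation}
This is a convex combination of $u_0(s)$, $1$ and $u_0(s-d)$. Let
$\nu=\ell/(\ell+1)$. A product of translates of $\varphi$ and $\varphi_\ell$ is
a positive multiple of a translate of $\varphi_\nu$. The middle term of
\eqref{eq:glue} equals
$\mathbf 1_{[\ell/2,L-\ell/2]}*\varphi_{\ell-\nu}*\varphi_\nu$. Hence
$u=q*\varphi_\nu$ for a nonnegative measure $q$. The two outer terms have total
mass $\ell$ and the middle term has mass $d$, so $q$ has mass $L$.

For $s\notin[0,\ell]$, put $t=|s-\ell/2|$. Then
$u_0(s)\ge\ell\varphi(2t)\ge e^{-2t^2}$. Also $\chi(s)\le e^{-t^2/(2\ell)}$ for
$s>\ell$, and $1-\chi(s)\le e^{-t^2/(2\ell)}$ for $s<0$. By concavity of the
logarithm,
\begin{align}
-\int_0^L\log u&\le-\int_0^L\chi\log u_0-\int_{-d}^\ell(1-\chi)\log u_0\notag\\
&\le\kappa+\eta+4\int_{\ell/2}^\infty t^2e^{-t^2/(2\ell)}\,dt
\le\kappa+2\eta,\label{eq:gluecost}
\end{align}
provided $\ell$ was chosen large enough.

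Now fix $\eta,\ell,\mu$ and let $L\to\infty$. We claim that
\begin{equation}\label{eq:uniform}
\sup_{[0,L]}\frac1u=O(1),\qquad\int_0^L|u-1|=O(1),\qquad
\bigl\|q-\mathrm{Leb}_{[0,L]}\bigr\|_{\mathrm{TV}}=O(1).
\end{equation}
At any $s\in[0,L]$, one of the three weights in \eqref{eq:glue} is at least
$1/3$. If it is an outer weight, the corresponding argument of $u_0$ lies in
$[0,\ell]$, where $u_0\ge\ell\varphi(\ell)$. This proves the first claim. The
second holds because $u_0$ is bounded and both $\int_0^\infty\chi$ and
$\int_{-\infty}^\ell(1-\chi)$ are finite. For the third, the outer parts of $q$
have mass $\ell$. Its middle part is the indicator of $[\ell/2,L-\ell/2]$
smoothed by a fixed Gaussian.

\emph{A coupling with nearly Gaussian error.} Give $(\hat T,E)$ the law
\[
\mathsf P(dx,dz)=\frac{\mathbf 1_{[0,L]}(x+z)}{L\,u(x+z)}\,
q(dx)\,\varphi_\nu(z)\,dz .
\]
Then $T=\hat T+E$ has law $\mathsf U_L$. For any law $\mathsf Q$ of
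$(\hat T,E)$, define
\[
\mathcal I(\mathsf Q)=\KL(\mathsf Q\,\|\,\mathsf Q_{\hat T}\otimes\varphi_\nu)
=I(E;\hat T)+\KL(\mathsf Q_E\|\varphi_\nu).
\]
This functional is convex. By \eqref{eq:gluecost},
\[
\mathcal I(\mathsf P)\le\KL\bigl(\mathsf P\,\|\,(q/L)\otimes\varphi_\nu\bigr)
=-\frac1L\int_0^L\log u\le\frac{\kappa+2\eta}L .
\]
Under $\mathsf P$, the variable $E$ has density $f\varphi_\nu$. By
\eqref{eq:uniform}, uniformly in $z$,
\[
Lf(z)=\int\frac{\mathbf 1_{[0,L]}(x+z)}{u(x+z)}\,q(dx)=(L-|z|)^++O(1).
\]
Thus $f\le1+O(1/L)$ and $|f(z)-1|\le(|z|+O(1))/L$.

\emph{Correcting the marginal.} Put $\tilde f=1+(1-\eta)(1-f)/\eta$. For large
$L$, the function $\tilde f\varphi_\nu$ is a probability density with second
moment $\nu+O(1/L)\le1$, and
\[
\KL(\tilde f\varphi_\nu\|\varphi_\nu)\le\int(\tilde f-1)^2\varphi_\nu=O(L^{-2}).
\]
Let $\tilde{\mathsf P}$ be the law of $(T-E,E)$ when $E$ has this density and is
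independent of $T\sim\mathsf U_L$. By \eqref{eq:indep},
$\mathcal I(\tilde{\mathsf P})\le2/L+O(L^{-2})$. Under the mixture
$(1-\eta)\mathsf P+\eta\tilde{\mathsf P}$, we have $T\sim\mathsf U_L$ and
$E\sim\mathcal N(0,\nu)$ exactly. By convexity and scaling,
\[
G(L/\sqrt\nu)\le\frac{\kappa+4\eta}L+O(L^{-2}).
\]
Hence $\limsup LG(L)\le(\kappa+4\eta)/\sqrt\nu$. Let $\eta\to0$ and
$\ell\to\infty$ to obtain $\limsup LG(L)\le\kappa$.

\subsection{Bounds on the Constant}
Let $L\ge4$, let $u=L\,\mu*\varphi$ for any probability measure $\mu$, and put
$\psi(x)=x-1-\log x\ge0$. Since $\int u=L$,
\begin{equation}\label{eq:local}
L\,\KL(\mathsf U_L\|\mu*\varphi)=\int_0^L\psi(u)+\int_{\mathbb R\setminus[0,L]}u .
\end{equation}
The function $\log u(s)+s^2/2$ is convex. So $x=u(s-1)$, $y=u(s)$ and
$z=u(s+1)$ satisfy $\log x-2\log y+\log z+1\ge0$. Subtract one sixth of this
quantity from $x+\psi(y)+\psi(z)$. The result is smallest at
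$(x,y,z)=(\frac16,\frac23,\frac76)$, which gives
\[
x+\psi(y)+\psi(z)\ge\frac16\log6+\frac23\log\frac32-\frac76\log\frac76-\frac16
>0.222 .
\]
Integrate over $s\in[0,1]$, and argue in the same way at the other endpoint.
By \eqref{eq:local}, $LF(L)\ge0.444$ for $L\ge4$.

For the upper bound take $\mu=\mathsf U_L$, so that $u(s)=\Phi(s)-\Phi(s-L)$.
Use symmetry, dominated convergence, and $-\log(1-x)\le x+0.8x^2$ on
$[0,\frac12]$:
\[
\kappa\le-2\int_0^\infty\log\Phi(s)\,ds
\le2\Bigl(\frac1{\sqrt{2\pi}}+0.8\,\frac{\sqrt2-1}{2\sqrt\pi}\Bigr)<1 .
\]

Finally, $\mathsf U_{2L}$ is the average of two translates of $\mathsf U_L$, so
$F(2L)\le F(L)$ by convexity. Together with $F(L)\ge0.444/L$ for $L\ge4$, this
shows that $F$ is bounded away from zero on every interval $(0,L_2]$. Given
$\kappa'<\kappa$, choose $L_2$ with $F(L)\ge\kappa'/L$ for $L\ge L_2$. Then
$L_1=\kappa'/\inf_{(0,L_2]}F$ has the required property.\hfill\IEEEQED

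\begin{thebibliography}{99}
\bibitem{scck} A.~Sutivong, M.~Chiang, T.~M. Cover, and Y.-H. Kim, ``Channel
capacity and state estimation for state-dependent Gaussian channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
\bibitem{costa} M.~H.~M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans.
Inf. Theory}, vol.~29, no.~3, 1983.
\bibitem{rpp} V.~Ramachandran, S.~R.~B. Pillai, and V.~M. Prabhakaran, ``Joint
state estimation and communication over a state-dependent Gaussian multiple
access channel,'' \emph{IEEE Trans. Commun.}, vol.~67, 2019; arXiv:1811.09973.
\bibitem{shannon} C.~E. Shannon, ``Channels with side information at the
transmitter,'' \emph{IBM J. Res. Develop.}, vol.~2, no.~4, 1958.
\bibitem{esz} U.~Erez, S.~Shamai, and R.~Zamir, ``Capacity and lattice
strategies for canceling known interference,'' \emph{IEEE Trans. Inf. Theory},
vol.~51, no.~11, 2005.
\bibitem{ckm} C.~Choudhuri, Y.-H. Kim, and U.~Mitra, ``Causal state
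communication,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, 2013;
arXiv:1203.6027.
\bibitem{ls} A.~Lapidoth and Y.~Steinberg, ``The multiple-access channel with
causal side information: Common state,'' \emph{IEEE Trans. Inf. Theory},
vol.~59, no.~1, 2013.
\bibitem{ln} A.~Lapidoth and B.~Ni, ``Rates and nearly-lossless state over a
multi-access channel with causal state information,'' arXiv:2610.41860, 2026.
\bibitem{zf} R.~Zamir and M.~Feder, ``On universal quantization by randomized
uniform/lattice quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2,
1992.
\bibitem{pzek} T.~Philosof, R.~Zamir, U.~Erez, and A.~Khisti, ``Lattice
strategies for the dirty multiple access channel,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, no.~8, 2011; arXiv:0904.1892.
\bibitem{rose} K.~Rose, ``A mapping approach to rate-distortion computation and
analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~40, no.~6, 1994.
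\bibitem{wyner} A.~D. Wyner, ``The rate-distortion function for source coding
with side information at the decoder---II: General sources,'' \emph{Inf.
Control}, vol.~38, no.~1, 1978.
\bibitem{sw} D.~Slepian and J.~K. Wolf, ``A coding theorem for multiple access
channels with correlated sources,'' \emph{Bell Syst. Tech. J.}, vol.~52, no.~7,
1973.
\bibitem{elgamal} A.~El~Gamal and Y.-H. Kim, \emph{Network Information Theory}.
Cambridge University Press, 2011.
\bibitem{gsv} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and
minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf.
Theory}, vol.~51, no.~4, 2005.
\end{thebibliography}
\end{document}
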